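\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\macheps}{\bm u}
\newcommand*{\Ah}{\widehat A}
\newcommand*{\Lh}{\widehat L}
\newcommand*{\Uh}{\widehat U}
\newcommand*{\epsdiv}{\varepsilon_{\mathtt{div}}}
\newcommand*{\epsgemm}{\varepsilon_{\mathtt{gemm}}}
\newcommand*{\epsgetf}{\varepsilon_{\mathtt{getf2}}}
\newcommand*{\epstrsv}{\varepsilon_{\mathtt{trsv}}}

\title{A short proof of the trackable error bounds\\ for block LU factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Carson, Ma, and Shao expressed the backward errors of right-looking and
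left-looking block LU factorization without pivoting as sums of kernel errors,
and deduced componentwise bounds from componentwise assumptions on the kernels.
We give a shorter proof of these results, with the same hypotheses and the same
constants.
One observation serves for both algorithms: every intermediate block is a sum
of products and errors that are still to come.
This yields the error representations, and a single inequality then yields the
bounds.
We also give a brief proof of their estimate
\((1-\macheps)^{-n}-1<2n\macheps\) for \(0<\macheps\leq1/6\) and
\(n\macheps\leq1\).

\medskip
\textbf{Keywords:} Rounding error analysis, block LU factorization,
backward error

\medskip
\textbf{AMS subject classifications (2020).} 65G50, 65F05
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A blocked LU factorization delegates its arithmetic to three kernels: panel
factorization, triangular solution, and matrix multiplication.
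Their accuracy varies with the precision and the implementation, so it is useful
to have an error analysis in which the kernel errors appear as parameters.

Writing the backward error of Gaussian elimination as a sum of local errors goes
back to Wilkinson~\cite{Wilkinson1961}.
De Boor and Pinkus~\cite{BP1977} bounded this error by a multiple of
\(\abs{\Lh}\abs{\Uh}\), where \(\Lh\) and \(\Uh\) are the computed factors; see
also~\cite[Theorem~9.3]{Higham2002}.
For blocked algorithms, Demmel and Higham~\cite{DH1992} obtained normwise bounds
from assumptions on the kernels, and Bientinesi and van de Geijn~\cite{BG2011}
developed a modular method for deriving error analyses.

Carson, Ma, and Shao~\cite{CMS2026} recently gave an analysis that is
\emph{trackable}, meaning that each kernel error remains visible in the result.
Their main result consists of exact error representations for the right-looking
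and left-looking algorithms without pivoting~\cite[Theorems~2 and~3]{CMS2026},
together with the bounds~\cite[Corollary~1]{CMS2026}
\begin{equation}
\label{eq:intro}
\abs{\Lh\Uh-A}\leq
\left(\frac{1+\varepsilon}{(1-\alpha)^{r}}-1\right)\abs{\Lh}\abs{\Uh}.
\end{equation}
Here the kernels are assumed to satisfy componentwise error bounds, with
constant \(\alpha<1\) for the matrix additions and constants at most
\(\varepsilon\) for the other operations.
With \(p\geq2\) block columns, the exponent is \(r=p-1\) for the right-looking
algorithm and \(r=1\) for the left-looking one.

The proof in~\cite[Appendix~B]{CMS2026} obtains the representations in four
cases, namely block rows and block columns for each algorithm.
For the right-looking bound it reverses the update recurrence, solves the
resulting inequalities to estimate every intermediate block, and sums these
estimates as a geometric series.
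The left-looking bound has a separate argument.
Carson and Ma~\cite[Corollary~1]{CM2026} use the same backward substitution in
their subsequent study of Ozaki matrix multiplication.
The textbook method~\cite[Lemmas~8.2 and~8.4]{Higham2002} instead writes each
error as a factor \(1+\delta\), expands the recurrence, divides by the
accumulated factor, and estimates the resulting products and quotients.

We replace these calculations by the following argument.
A block of \(A\) is a sum of products and local errors.
Add up the absolute values of these terms, and then delete the addition errors
from the total in the order in which they were committed.
Each addition error is at most \(\alpha\) times an intermediate block in
absolute value, and that block is a sum of terms not yet deleted.
Hence \emph{each deletion removes at most the fraction \(\alpha\) of what
remains}.
This accounts for the factor \((1-\alpha)^{-r}\) in~\eqref{eq:intro}, for both
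algorithms.

The ingredients have precedents.
Following a majorant instead of the quantity that it bounds is the usual device
for proving Gronwall-type inequalities~\cite{Bellman1943}.
For a single update, our argument is essentially the left-looking argument
of~\cite{CMS2026}.
Lindquist, Luszczek, and Dongarra~\cite[proof of Theorem~2.4]{LLD2025} bound an
intermediate vector by the remaining product and residual in a first-order
normwise analysis of block triangular solves.
Our contribution is the choice of a majorant that gives all the LU bounds
of~\cite[Corollary~1]{CMS2026} in one step.

Section~\ref{sec:model} contains this argument, and Section~\ref{sec:lu} states
the results for LU factorization.
The substitutions that connect the two are in Appendix~\ref{app:proofs}.
The theorems and the corollary carry the same numbers as in~\cite{CMS2026}, and
no result of that paper is used in the proofs.

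\section{Basic Model for Accumulated Errors}
\label{sec:model}

Matrices may have real, complex, or quaternion entries.
Absolute values and inequalities are understood entrywise, so that
\(\abs{X+Y}\leq\abs X+\abs Y\) and \(\abs{XY}\leq\abs X\abs Y\).
Empty sums are zero.

The following lemma describes a matrix \(C_0\) from which \(r\) terms are
subtracted inexactly, after which the remainder is approximated by one last
term.

\begin{lemma}
\label{lem:chain}
Let \(r\geq0\), and suppose that matrices of a common size satisfy
\begin{equation}
\label{eq:chain}
C_{k-1}-T_k=C_k+F_k+G_k\quad(1\leq k\leq r),
\qquad C_r+H=T_{r+1}.
\end{equation}
Then
\begin{equation}
\label{eq:chain-identity}
E:=\sum_{k=1}^{r+1}T_k-C_0=H-\sum_{k=1}^{r}(F_k+G_k).
\end{equation}
If, in addition, \(0\leq\alpha<1\) and
\[
\sum_{k=1}^{r+1}\abs{T_k}\leq W,\qquad
\abs H+\sum_{k=1}^{r}\abs{F_k}\leq R,\qquad
\abs{G_k}\leq\alpha\abs{C_{k-1}}\quad(1\leq k\leq r),
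\]
then
\begin{equation}
\label{eq:chain-bound}
\abs E\leq(1-\alpha)^{-r}(W+R)-W.
\end{equation}
\end{lemma}

\begin{proof}
Adding the relations in~\eqref{eq:chain} from step \(k+1\) to the end gives
\begin{equation}
\label{eq:tail}
C_k=\sum_{l=k+1}^{r+1}T_l-H+\sum_{l=k+1}^{r}(F_l+G_l),
\qquad 0\leq k\leq r.
\end{equation}
The case \(k=0\) is~\eqref{eq:chain-identity}.
Put \(M_k=W+R+\sum_{l=k+1}^{r}\abs{G_l}\).
Then \(\abs{C_k}\leq M_k\) by~\eqref{eq:tail}, and therefore
\begin{equation}
\label{eq:key}
M_k=M_{k-1}-\abs{G_k}\geq(1-\alpha)M_{k-1},\qquad 1\leq k\leq r.
\end{equation}
Thus \(W+\abs E\leq M_0\leq(1-\alpha)^{-r}M_r=(1-\alpha)^{-r}(W+R)\).
\end{proof}

When \(\alpha\) is the unit roundoff \(\macheps\), the right-hand side
of~\eqref{eq:chain-bound} is \(\gamma_rW+(1+\gamma_r)R\) in the notation
\(\gamma_n=(1-\macheps)^{-n}-1\) of~\cite{CMS2026}.
The size of \(\gamma_n\) is estimated in~\cite[Theorem~1]{CMS2026} by two
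convexity arguments.
Although the estimate is not needed for the LU results, we note that one
termwise comparison proves it.

\begin{theorem}
\label{thm:gamma}
For every positive integer \(n\) and every \(\macheps\in(0,1/6]\) with
\(n\macheps\leq1\), we have \(\gamma_n<2n\macheps\).
\end{theorem}

\begin{proof}
By the binomial series,
\[
\frac{\gamma_n}{n\macheps}
=1+\frac{n\macheps+\macheps}{2!}
+\frac{(n\macheps+\macheps)(n\macheps+2\macheps)}{3!}+\cdots.
\]
Every term is largest when \(n\macheps=1\) and \(\macheps=1/6\).
In that case \(n=6\), and the left-hand side is \((6/5)^6-1=1.985984<2\).
\end{proof}

\section{Trackable Error Analysis for Block LU Factorization}
\label{sec:lu}

We first describe the algorithms and the kernel assumptions of~\cite{CMS2026},
and then state the error representations and the bounds.

\subsection{Algorithms and assumptions}
\label{subsec:assumptions}

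Let \(A\) be an \(m\times n\) matrix with \(m=qn_b\geq n=pn_b\), partitioned
into \(n_b\times n_b\) blocks \(A_{ij}\).
For \(k=1,\dots,p\), both algorithms factor the current panel as
\(A_{k:q,k}=L_{k:q,k}U_{kk}\) and, if \(k<p\), continue as follows.
\begin{description}
\item[Right-looking.]
Solve \(L_{kk}U_{k,k+1:p}=A_{k,k+1:p}\).
Then subtract \(L_{k+1:q,k}U_{k,k+1:p}\) from \(A_{k+1:q,k+1:p}\).
\item[Left-looking.]
Subtract \(L_{k,1:k-1}U_{1:k-1,k+1:p}\) from \(A_{k,k+1:p}\), and solve
\(L_{kk}U_{k,k+1:p}=A_{k,k+1:p}\).
Then subtract \(L_{k+1:q,1:k}U_{1:k,k+1}\) from \(A_{k+1:q,k+1}\).
\end{description}
We assume that the algorithm runs to completion and returns a lower trapezoidal
\(\Lh\) and an upper triangular \(\Uh\).
From now on \(A\) is the original matrix, and \(\Delta A:=\Lh\Uh-A\).

For a block position \((i,j)\) we write \(s=\min\{i,j\}\), as in~\cite{CM2026}.
By triangularity,
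\begin{equation}
\label{eq:triangular}
(\Lh\Uh)_{ij}=\sum_{k=1}^{s}\Lh_{ik}\Uh_{kj},\qquad
(\abs{\Lh}\abs{\Uh})_{ij}=\sum_{k=1}^{s}\abs{\Lh_{ik}}\abs{\Uh_{kj}}.
\end{equation}
Let \(\Ah_{ij}\) be the computed value of the block after all its updates.
We now write the kernel relations~\cite[(22)--(24), (32), (33)]{CMS2026} one
block at a time.
The right-looking algorithm passes from \(\Ah^{(0)}_{ij}=A_{ij}\) to
\(\Ah^{(s-1)}_{ij}=\Ah_{ij}\) by the updates
\begin{equation}
\label{eq:right-update}
\Ah^{(k-1)}_{ij}-\Lh_{ik}\Uh_{kj}
=\Ah^{(k)}_{ij}+F^{(k)}_{ij}+G^{(k)}_{ij},\qquad 1\leq k\leq s-1,
\end{equation}
whereas the left-looking algorithm uses the single update
\begin{equation}
\label{eq:left-update}
A_{ij}-\Lh_{i,1:s-1}\Uh_{1:s-1,j}=\Ah_{ij}+F_{ij}+G_{ij}.
\end{equation}
The letters \(F\) and \(G\) stand for the product errors and the addition
errors.
For \(s=1\) the product in~\eqref{eq:left-update} is zero, and we set
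\(F_{ij}=G_{ij}=0\) if no update is executed.
In either algorithm the block finally enters a panel factorization
(\(i\geq j\)) or a triangular solve (\(i<j\)), and in both cases
\begin{equation}
\label{eq:final}
\Ah_{ij}+H_{ij}=\Lh_{is}\Uh_{sj}.
\end{equation}
Table~\ref{tab:errors} identifies these errors with those of~\cite{CMS2026}.

In the \emph{non-block case}, \(n_b=1\) and \(\Lh_{ii}=1\), so the triangular
solves are exact: \(\Uh_{ij}=\Ah_{ij}\) for \(i<j\).
The panel factorization is then modeled by
\begin{equation}
\label{eq:division}
\Lh_{ij}=(1+\delta_{ij})\Ah_{ij}\Uh_{jj}^{-1},
\qquad 1+\delta_{ij}\neq0,\qquad i\geq j,
\end{equation}
where \(\delta_{jj}=0\) when the pivot is simply copied.

\begin{table}[!tb]
\centering
\caption{The local errors in block \((i,j)\), with \(s=\min\{i,j\}\).
The bounds are assumed only in Corollary~\ref{cor:bounds}.
All constants are nonnegative, and \(\alpha\) is the constant
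\(\varepsilon_{\texttt{gemm-add}}\) of~\cite{CMS2026}.}
\label{tab:errors}
\medskip
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Error & Notation in~\cite{CMS2026} & Bound on its absolute value\\
\hline
\(F^{(k)}_{ij}\)
& \(\bigl(\Delta(\mathcal L_{i,k}\mathcal U_{k,j})^{(\mathtt{gemm})}(n_b)\bigr)^{(k)}\)
& \(\epsgemm(n_b)\abs{\Lh_{ik}}\abs{\Uh_{kj}}\)\\
\(G^{(k)}_{ij}\)
& \((\Delta\mathcal A^{(k-1)}_{i,j})^{(\mathtt{gemm})}\)
& \(\alpha\abs{\Ah^{(k-1)}_{ij}}\)\\
\hline
\(F_{ij}\)
& \(\Delta(\mathcal L_{i,1:s-1}\mathcal U_{1:s-1,j})^{(\mathtt{gemm})}((s-1)n_b)\)
& \(\epsgemm((s-1)n_b)\sum_{k<s}\abs{\Lh_{ik}}\abs{\Uh_{kj}}\)\\
\(G_{ij}\)
& \((\Delta\mathcal A_{i,j})^{(\mathtt{gemm})}\)
& \(\alpha\abs{A_{ij}}\)\\
\hline
\(H_{ij}\), \(i\geq j\)
& \(\Delta(\mathcal L_{i,j}\mathcal U_{j,j})^{(\mathtt{getf2})}(n_b)\)
& \(\epsgetf(n_b)\abs{\Lh_{is}}\abs{\Uh_{sj}}\)\\
\(H_{ij}\), \(i<j\)
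& \(\Delta(\mathcal L_{i,i}\mathcal U_{i,j})^{(\mathtt{trsv})}(n_b)\)
& \(\epstrsv(n_b)\abs{\Lh_{is}}\abs{\Uh_{sj}}\)\\
\hline
\end{tabular}
\end{table}

\subsection{Error representations and componentwise bounds}
\label{subsec:results}

\begin{theorem}[The right-looking algorithm]
\label{thm:right}
If~\eqref{eq:right-update} and~\eqref{eq:final} hold for all blocks, then
\(A+\Delta A=\Lh\Uh\) with
\begin{equation}
\label{eq:right}
\Delta A_{ij}=-\sum_{k=1}^{s-1}F^{(k)}_{ij}-\sum_{k=1}^{s-1}G^{(k)}_{ij}+H_{ij}.
\end{equation}
In the non-block case, moreover,
\begin{equation}
\label{eq:scalar}
H_{ij}=
\begin{cases}
\bigl(1-(1+\delta_{ij})^{-1}\bigr)\Lh_{ij}\Uh_{jj}, & i\geq j,\\
0, & i<j.
\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}[The left-looking algorithm]
\label{thm:left}
If~\eqref{eq:left-update} and~\eqref{eq:final} hold for all blocks, then
\(A+\Delta A=\Lh\Uh\) with
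\begin{equation}
\label{eq:left}
\Delta A_{ij}=-F_{ij}-G_{ij}+H_{ij}.
\end{equation}
In the non-block case, \(H_{ij}\) is again given by~\eqref{eq:scalar}.
\end{theorem}

\begin{proof}
Both theorems are proved in Appendix~\ref{app:identities}.
\end{proof}

Taking \(i\geq j\) and \(i<j\) in these formulas gives the block column and
block row representations~\cite[(26), (27), (34), (35)]{CMS2026}, as well as
their non-block forms~\cite[(30), (31), (36), (37)]{CMS2026}.
We next bound the perturbation.

\begin{corollary}
\label{cor:bounds}
In the setting of Theorem~\ref{thm:right} or~\ref{thm:left}, assume the bounds
of Table~\ref{tab:errors} with \(0\leq\alpha<1\), and put
\(\varepsilon_*=\max\{\epsgetf(n_b),\epstrsv(n_b)\}\).
\begin{enumerate}
\item The right-looking algorithm satisfies
\begin{equation}
\label{eq:right-bound}
\abs{\Delta A}\leq
\left(\frac{1+\max\{\epsgemm(n_b),\varepsilon_*\}}{(1-\alpha)^{p-1}}-1\right)
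\abs{\Lh}\abs{\Uh}.
\end{equation}
\item If \(p\geq2\) and \(\epsgemm\) is nondecreasing, the left-looking
algorithm satisfies
\begin{equation}
\label{eq:left-bound}
\abs{\Delta A}\leq
\left(\frac{1+\max\{\epsgemm((p-1)n_b),\varepsilon_*\}}{1-\alpha}-1\right)
\abs{\Lh}\abs{\Uh}.
\end{equation}
\end{enumerate}
For \(p=1\), both algorithms satisfy
\(\abs{\Delta A}\leq\epsgetf(n)\abs{\Lh}\abs{\Uh}\).

In the non-block case, the assumptions on \(H_{ij}\) may be replaced by
\(\abs{\delta_{ij}}\leq\epsdiv<1\).
Statements~1 and~2 then hold with \(n_b=1\), \(p=n\), and
\(\varepsilon_*=\epsdiv/(1-\epsdiv)\).
\end{corollary}

\begin{proof}
The proof is in Appendix~\ref{app:bounds}.
\end{proof}

\begin{remark}
The argument loses nothing in the constants when \(\epsgetf(n_b)\) attains the
maximum in~\eqref{eq:right-bound} or~\eqref{eq:left-bound}.
Call this maximum \(\varepsilon\), let \(q=p\geq2\), and let \(r=p-1\) or
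\(r=1\), respectively.
Take \(\Lh=\Uh=I\) and \(A=\operatorname{diag}(I,\dots,I,cI)\) with
\(c=(1+\varepsilon)(1-\alpha)^{-r}\).
In block \((p,p)\), let each addition error be \(\alpha\) times the current
block, and let \(H_{pp}=-\varepsilon I\).
Let all other errors vanish.
Then the kernel relations and the bounds of Table~\ref{tab:errors} hold, and
\(\abs{\Delta A_{pp}}=(c-1)I\) attains the bound.
This example concerns the kernel assumptions only, and need not be realizable in
a given floating-point arithmetic.
\end{remark}

\section{Concluding Remarks}
\label{sec:conclusions}

The block LU results of~\cite{CMS2026} rest on the identity~\eqref{eq:tail} and
the inequality~\eqref{eq:key}.
The two algorithms differ only in how they group the products
\(\Lh_{ik}\Uh_{kj}\) into updates, and the exponent in~\eqref{eq:intro} is the
largest number of updates that a block receives.
Since the hypotheses and constants are unchanged, the bounds that~\cite{CMS2026}
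obtains by inserting particular kernel constants into
Corollary~\ref{cor:bounds} follow as before.

Lemma~\ref{lem:chain} also allows the product errors to be left unestimated.
Keeping their absolute values in \(R\) gives the bound
\(\gamma_{s-1}W+(1+\gamma_{s-1})R\) for a block of the right-looking algorithm
with \(\alpha=\macheps\), which is the form used
in~\cite[Corollary~1]{CM2026}.

\appendix
\section{Proofs for Section~\ref{sec:lu}}
\label{app:proofs}

\subsection{Proof of the error representations}
\label{app:identities}

\begin{proof}[Proof of Theorems~\ref{thm:right} and~\ref{thm:left}]
Fix \((i,j)\).
The update relations and~\eqref{eq:final} are exactly~\eqref{eq:chain}, with
\(C_0=A_{ij}\), \(C_r=\Ah_{ij}\), \(T_{r+1}=\Lh_{is}\Uh_{sj}\), and
\begin{equation}
\label{eq:substitution}
\begin{aligned}
r&=s-1, & T_k&=\Lh_{ik}\Uh_{kj} && \text{(right-looking)},\\
r&=1, & T_1&=\textstyle\sum_{k<s}\Lh_{ik}\Uh_{kj} && \text{(left-looking)}.
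\end{aligned}
\end{equation}
In both cases \(E=\Delta A_{ij}\) by~\eqref{eq:triangular},
so~\eqref{eq:chain-identity} is~\eqref{eq:right} or~\eqref{eq:left}.
In the non-block case, \(\Ah_{ij}=(1+\delta_{ij})^{-1}\Lh_{ij}\Uh_{jj}\) for
\(i\geq j\) by~\eqref{eq:division}, and \(\Ah_{ij}=\Lh_{ii}\Uh_{ij}\) for
\(i<j\).
Inserting these values into~\eqref{eq:final} gives~\eqref{eq:scalar}.
\end{proof}

\subsection{Proof of the componentwise bounds}
\label{app:bounds}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
We have \(\abs{H_{ij}}\leq\varepsilon_*\abs{\Lh_{is}}\abs{\Uh_{sj}}\), either by
Table~\ref{tab:errors} or, in the non-block case, by~\eqref{eq:scalar} and
\[
\abs{1-(1+\delta_{ij})^{-1}}
=\frac{\abs{\delta_{ij}}}{\abs{1+\delta_{ij}}}
\leq\frac{\epsdiv}{1-\epsdiv}.
\]
Let \(\varepsilon\) be the maximum in~\eqref{eq:right-bound}
or~\eqref{eq:left-bound}.
It also dominates the constant of every product error; in the left-looking case
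this uses \(s\leq p\) and the monotonicity of \(\epsgemm\).
Hence, by~\eqref{eq:triangular} and Table~\ref{tab:errors},
Lemma~\ref{lem:chain} applies to~\eqref{eq:substitution} with
\(W=(\abs{\Lh}\abs{\Uh})_{ij}\) and \(R=\varepsilon W\).
It gives
\[
\abs{\Delta A_{ij}}\leq
\left(\frac{1+\varepsilon}{(1-\alpha)^{r}}-1\right)(\abs{\Lh}\abs{\Uh})_{ij},
\]
where \(r=s-1\leq p-1\) or \(r=1\), respectively.
Finally, if \(p=1\), no update is executed and \(\Delta A_{i1}=H_{i1}\), to which
the panel bound applies.
\end{proof}

\end{document}
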